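# Identifiability of hidden hierarchical urn processes

Claude

*Autonomous unpublished manuscript*

*Keywords:* Reinforced urn processes; Infinite hidden Markov models; Hierarchical Dirichlet process; Functions of Markov chains; Identifiability; Posterior consistency

**Abstract.** The infinite hidden Markov model is a hierarchical reinforced urn process observed through noise. We prove that it is almost surely identifiable whenever the prior on the emission distributions is not a point mass. With prior probability one, a single infinite sequence of observations determines the whole infinite transition matrix, the emission distributions and the hyperparameters. The posterior is therefore consistent at prior-almost every parameter. Mixtures of the emission distributions need not be identifiable, and different states need not emit differently: it suffices to paint each state black or white by a coin toss. For such paintings the conclusion fails with finitely many states, as soon as two share a color. It also fails if the competing transition matrix is unrestricted.

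## 1. Introduction

In this paper we study how much of a hierarchical reinforced urn process can be learned when its states are hidden. We show that, unless the observations are pure noise, its entire transition matrix is determined by them with prior probability one.

Reinforced urn processes (Muliere et al., 2000) construct priors for Markov chains through the representation theorem of Diaconis and Freedman (1980). Fortini and Petrone (2012) extended them to unknown state spaces. They showed that their hierarchical Hoppe urn scheme is the state process of the *infinite hidden Markov model* (iHMM; Beal et al., 2002), and that its mixing measure is the hierarchical Dirichlet process of Teh et al. (2006). If the states are seen, transition frequencies recover the random transition matrix. In applications they are not seen, and inference on the matrix presupposes that the observations determine it.

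For finitely many states this is a classical problem, going back to Blackwell and Koopmans (1957) and Gilbert (1959). Generic identifiability was proved by Petrie (1969) and Allman et al. (2009). Gassiat et al. (2016) gave explicit conditions, and Alexandrovich et al. (2016) showed that an ergodic transition matrix of full rank and distinct emission distributions suffice. For posterior asymptotics and parameter recovery with finitely many states, see Gassiat and Rousseau (2014), Vernet (2015) and Pham et al. (2026). The approaches we know for infinite state spaces require rich observations: identifiable mixtures, as in the argument of Leroux (1992), injective observation operators (Hu and Shum, 2012), or additive noise (Gassiat et al., 2020).

However, none of these results applies to infinitely many states observed through a finite alphabet, which is the setting of discrete sequence data. Our main result, Theorem 1, covers the iHMM with any emission prior other than a point mass. This restriction is necessary, since under a point mass the observations are independent of the chain. The theorem includes deterministic two-color observations, for which finite models are not identifiable. It is an almost sure statement, and we show that it cannot be strengthened to uniqueness among all transition matrices.

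The proof uses two observations. First, a correlation function of the data can be continued from positive lags to lag zero, by evaluating a resolvent at very large arguments. This amounts to observing the same hidden state several times, and it removes the noise. Second, each very rare state is entered almost exclusively from one other state, and each state plays this role infinitely often. The generating function of the excursions from a color detects these entrances, and so separates the states of that color.

Section 2 recalls the model and states the theorem. Section 3 studies the random transition matrix, and Section 4 carries out the reconstruction and discusses related models. Section 5 contains some final remarks.

## 2. Brief review of hierarchical urns and infinite HMMs

In the hierarchical Hoppe scheme, each state has an urn that starts with $\alpha$ black balls. A black ball refers the choice of the next state to a common oracle urn, which starts with $\gamma$ black balls. Fortini and Petrone (2012, Proposition 5) show that the resulting process is a mixture of Markov chains. The states are the atoms of a Dirichlet process $p_0$ with total mass $\gamma$ and diffuse base measure. Given $p_0$, the rows of the transition matrix are i.i.d. $DP(\alpha p_0)$.

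We number the states by decreasing weight, so that the weights $p=(p_1,p_2,\ldots)$ have the Poisson–Dirichlet law $PD(\gamma)$. Each state $i$ carries an emission distribution $F_i$ on a Polish space $\mathbb Y$, which we call its *color*. Given $(\alpha,p,q)$, the model is

$$\Pi_i\overset{\text{i.i.d.}}{\sim}DP(\alpha p),\qquad F_i\overset{\text{i.i.d.}}{\sim}q,\qquad i\in\mathbb N, \tag{1}$$

with the rows $\Pi_i$ independent of the colors. Given $(\Pi,F)$, the process $(X_n)$ is a Markov chain with transition matrix $\Pi$ and initial law $p$. The observations $Y_n$ are conditionally independent, with laws $F_{X_n}$. The color distribution $q$ may have atoms, and states of the same color are not merged.

**Example.** Let $\mathbb Y=\{0,1\}$. A beta prior on $F_i(\{1\})$ gives the iHMM with Bernoulli emissions. If instead $q$ gives mass $1/2$ to each of $\delta_0$ and $\delta_1$, every state is painted once by a coin toss, and we observe the colors along the path.

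Put $s_j=1/p_j$ and $x_j=\log s_j$. We call $(\alpha,p,q)$ *admissible* if $\alpha>0$, $q$ is not a point mass, and $p$ is a positive nonincreasing probability vector such that, for some $c,C>0$,

$$cj\le x_j\le Cj\quad(j\ge1),\qquad \#\{j:x\le x_j\le x+\log x\}=O(\log x)\quad(x\to\infty). \tag{2}$$

A $PD(\gamma)$ sequence satisfies (2) a.s. Indeed, up to a random translation, the $x_j$ form a Poisson process of intensity $\gamma\exp(-e^{-x})$ (Kingman, 1975). Thus $j/x_j\to\gamma$, and the second condition follows from Poisson tail bounds and the Borel–Cantelli lemma.

We shall see that $\Pi$ is a.s. positive recurrent. For $\theta=(\alpha,p,q,\Pi,F)$, let $Q_\theta$ be the law of the stationary version of $(Y_n)$.

**Theorem 1.** *There is a set $\mathcal R$ of parameters with the following properties.*

*(a) For every admissible $(\alpha,p,q)$, we have $\theta\in\mathcal R$ a.s. under (1).*

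*(b) If $\theta,\theta'\in\mathcal R$ and $Q_\theta=Q_{\theta'}$, then $\alpha=\alpha'$, $q=q'$, and there is a bijection $\sigma$ of $\mathbb N$ such that*
$$\Pi'_{\sigma(i)\sigma(j)}=\Pi_{ij},\qquad F'_{\sigma(i)}=F_i,\qquad p'_{\sigma(i)}=p_i\qquad\text{for all } i,j.$$

**Corollary 1.** *Give $(\alpha,\gamma,q)$ any prior under which $\alpha,\gamma>0$ and $q$ is a.s. not a point mass. Given these, let $p\sim PD(\gamma)$. Then $(\gamma,\theta)$ is a.s. equal to a measurable function of $(Y_0,Y_1,\ldots)$. For prior-almost every $(\gamma,\theta)$, the posterior given $Y_0,\ldots,Y_n$ converges weakly, a.s., to the point mass at $(\gamma,\theta)$.*

Here the parameter space has the product topology, with the weak topology on spaces of measures.

## 3. The random transition matrix

Fix an admissible $(\alpha,p,q)$. Statements about $(\Pi,F)$ hold almost surely. The positive constants $c,C$ depend only on $(\alpha,p)$ and may change from line to line. Constants in $O(\cdot)$, and the threshold in "for large $k$", may be random. We write $[m]=\{1,\ldots,m\}$.

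### 3.1. Edge costs and the stationary distribution

Write $\Pi_{ij}=G_{ij}/G_i$, where the $G_{ij}$ are independent gamma variables of shape $\alpha p_j$ and $G_i=\sum_jG_{ij}$. The *cost* of the edge $(i,j)$ is $\kappa_{ij}=\max(0,-\log G_{ij})$.

If $G$ is gamma with shape $\beta\le\alpha$, then $\log G$ has density $e^{\beta x-e^x}/\Gamma(\beta)\le C\beta$, and $P(G>1)\le\beta$. Hence, for $v\ge0$,

$$\sup_yP(|\kappa_{ij}-y|\le v)\le \frac{C(1+v)}{s_j},\qquad P(\kappa_{ij}>v)\le2e^{-\alpha v/s_j},\qquad P(\kappa_{ij}\le v)\ge \frac{c\min(v,s_j)}{s_j}. \tag{3}$$

Also $|\log\Pi_{ij}+\kappa_{ij}|\le|\log G_i|$. By the Borel–Cantelli lemma, for large $m$ and all $i,j\le m$,

$$s_j/m^3-1\le\kappa_{ij}\le ms_j,\qquad |\log\Pi_{ij}+\kappa_{ij}|\le m. \tag{4}$$

Since $e^x/x^3$ is eventually increasing, (2) gives $s_l/l^3\ge cs_k/k^3$ for $l\ge k$. Therefore, for large $k$ and all $j<k$,

$$\inf_{l\ge k}\kappa_{jl}\ge cs_k/k^3,\qquad \sum_{l\ge k}\Pi_{jl}\le\exp(-cs_k/k^3). \tag{5}$$

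Let $d(k)$ be the least total cost of a path from $1$ to $k$. By (4) and (5), $cs_k/k^3\le d(k)\le ks_k$ for large $k$. In particular $d(k)\to\infty$, so every $d(k)$ is attained by a simple path. As in Freidlin and Wentzell (1984), path costs govern the stationary distribution.

**Lemma 1.** *The matrix $\Pi$ is positive recurrent. If $\pi$ is its stationary distribution and $L_k=\log(1/\pi_k)$, then, for large $k$,*
$$|L_k-d(k)|\le Ck^2,\qquad s_k/k^4\le L_k\le2ks_k.$$

**Proof.** The matrix has positive entries, and it is recurrent by Fortini and Petrone (2012, Proposition 3). Let $\mu$ be its invariant measure with $\mu_1=1$. For large $k$, take $M=Ck$ such that $d(l)>d(k)$ for $l>M$ and $\sum_{l>M}\Pi_{jl}\le e^{-d(k)}$ for $j\le M$. A cheapest simple path to $k$ lies in $[M]$, so (4) gives $\mu_k\ge\exp(-d(k)-M^2)$.

For the converse, list the states by nondecreasing $d$, starting with $1$. Let $i\neq1$ be a state listed no later than $k$, and let $A\subset[M]$ be the set of states listed before $i$. The flows into and out of $A$ are equal, so
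$$\mu_i\Pi_{i1}\le\sum_{j\in A}\sum_{l\notin A}\mu_j\Pi_{jl}.$$
In this sum $d(j)+\kappa_{jl}\ge d(l)\ge d(i)$. Using (4), the choice of $M$ and $\Pi_{i1}\ge e^{-CM}$, we obtain
$$\mu_ie^{d(i)}\le e^{CM}\max_{j\in A}\mu_je^{d(j)}.$$
After at most $M$ iterations, $\mu_k\le\exp(-d(k)+CM^2)$. Thus $\mu$ is summable and the bounds follow. □

Let $\hat\Pi_{kj}=\pi_j\Pi_{jk}/\pi_k$ be the reversed transition matrix. For an edge $e=(i,l)$, put $D_e=d(i)+\kappa_{il}$. Part (a) below is in the spirit of the isolation lemma of Mulmuley et al. (1987).

**Lemma 2.** *(a) Let $e=(i,l)$ and $e'=(i',l')$ be distinct edges. Let $\xi$ be a function of the colors and of the gamma variables other than $G_e$ and $G_{e'}$. Then*
$$P(|D_e-D_{e'}-\xi|\le v)\le C(1+v)(1/s_l+1/s_{l'}).$$
*(b) For large $k$, $\max_j\hat\Pi_{kj}\ge1-\exp(-s_k/k^6)$.*

**Proof.** (a) Let $d^e$ denote the least cost when $e$ is forbidden. A simple path ending at $i$ does not use $e$, so $d(i)=d^e(i)$. Take a cheapest simple path to $i'$. If it avoids $e$, then
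$$D_e-D_{e'}=\kappa_e+\{d^e(i)-d^e(i')-\kappa_{e'}\},$$
and the term in braces does not involve $G_e$. If it uses $e$, its initial segment is a cheapest path to $i$ that avoids $e'$, and the symmetric identity holds. Apply (3) to each of the two expressions.

(b) Choose $C$ so that $\sum_{j>Ck}\pi_j/\pi_k\le e^{-s_k}$ for large $k$. By (a), the probability that two of the numbers $D_{(j,k)}$, $j\le Ck$, are within $s_k/k^5$ is $O(k^{-3})$. So this happens only finitely often. Since $\log(\pi_j\Pi_{jk})=-D_{(j,k)}+O(k^2)$ for these $j$, the claim follows. □

### 3.2. Compactness and eigenvectors

We let $\Pi$ act on complex column vectors. Let $\mathcal B$ and $\mathcal B_0$ be the Banach spaces with norms $\sum_ku_k|f_k|$ and $\sum_ku^0_k|f_k|$, where
$$u_k=\exp(-L_k+\sqrt{L_k}),\qquad u_k^0=\exp(-\sqrt{s_k}).$$
Then $\ell^\infty\subset\mathcal B_0\subset\mathcal B\subset L^1(\pi)$, with continuous inclusions. Note that $\mathcal B_0$ is not random. For $V\subset\mathbb N$, let $\Pi_V$ be $\Pi$ with the entries outside $V\times V$ set to zero.

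**Lemma 3.** *On both spaces $\Pi$ is compact, and $\|\Pi-\Pi_{[N]}\|\le\exp(-e^{cN})$ for large $N$.*

**Proof.** The operator norm on $\mathcal B$ is the supremum of the column norms $\sum_ju_j\Pi_{jk}/u_k$, each of which is finite. We claim that, in both spaces,

$$\text{the $k$th column norm is at most } \exp(-e^{ck})\text{ for large } k. \tag{6}$$

Choose $C$ so that $L_j\ge4L_k$ and $s_j\ge4s_k$ for $j>Ck$. For these $j$ we have $u_j/u_k\le e^{-L_j/2}$ and $u^0_j/u^0_k\le e^{-\sqrt{s_j}/2}$. For $j\le Ck$, (4) gives $\Pi_{jk}\le\exp(-cs_k/k^3)$. This proves (6) in $\mathcal B_0$.

In $\mathcal B$, the same bound handles those $j\le Ck$ with $L_j>L_k-L_k^{3/4}$, because then $u_j/u_k\le\exp(L_k^{3/4})$. The remaining terms equal $\hat\Pi_{kj}\exp(\sqrt{L_j}-\sqrt{L_k})$, and their sum is at most $\exp(-L_k^{1/4}/2)$. So (6) holds.

For $\Pi-\Pi_{[N]}$, use (6) on the columns $k>\varepsilon N$. On the other columns use the bound $\sum_{j>N}u_j/u_k$, or its analogue for $u^0$, with $\varepsilon$ a small constant. □

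By the analytic Fredholm theorem (Reed and Simon, 1980, Chapter VI), $(I+z\Pi_V)^{-1}$ is meromorphic on $\mathbb C$ for every $V\subset\mathbb N$.

**Lemma 4.** *Each nonzero eigenvalue of $\Pi$ on $\mathcal B$ has a one-dimensional eigenspace, spanned by a vector of infinite support.*

**Proof.** For $\lambda\ne0$, the operator $\Pi-\lambda I$ is Fredholm of index zero on both spaces. In passing from the dense subspace $\mathcal B_0$ to $\mathcal B$, its kernel can only grow, and the kernel of its adjoint can only shrink. So the two kernels coincide, and we may work in $\mathcal B_0$.

Fix $i$ and condition on all other rows. Let $\Pi^{(i)}$ be $\Pi$ with row $i$ set to zero. For each of its countably many nonzero eigenvalues $\lambda$, choose, if possible, a nonconstant $g\in\mathcal B_0$ with $(\Pi g)_j=\lambda g_j$ for all $j\ne i$. Since $g$ is nonconstant, $\sum_kG_{ik}(g_k-\lambda g_i)\ne0$ a.s. Hence $(\Pi-\lambda I)g$ is a nonzero multiple of the $i$th coordinate vector.

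Now suppose that $\lambda\neq0$ has an eigenspace of dimension at least two. This eigenspace contains a nonconstant vector. For every $i$ it also contains a nonzero vector vanishing at $i$, so $\lambda$ is an eigenvalue of $\Pi^{(i)}$. Thus the closed range of $\Pi-\lambda I$ contains all coordinate vectors. The operator is then onto, hence injective, a contradiction.

Finally, all finite square submatrices of $\Pi$ are a.s. nonsingular. An eigenvector with finite support $A$ would be annihilated by every submatrix with columns $A$ and rows outside $A$, which is impossible. □

### 3.3. The resolvent at large arguments

For an integer $n$, put
$$t=e^n,\qquad z_n=e^t,\qquad N=Kn.$$
The integer $K=K(\alpha,p)$ is chosen so that $s_N\ge t^3$ and $\|\Pi-\Pi_{[N]}\|\le e^{-t^3}$ for large $n$. Norms now refer to $\mathcal B$. Every power of $N$ is negligible compared with every positive power of $t$.

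Let $J$ be either $\mathbb N$ or one of the countably many sets $J_a=\{j:F_j\ne a\}$, where $a$ is an atom of $q$. Both $J_a$ and its complement are infinite. Set
$$V=J\cap[N],\qquad R(z)=(I+z\Pi_V)^{-1},$$
so that $R(z)$ is the identity outside $V$.

A *cover* is a possibly empty family of vertex-disjoint directed cycles in $V$, loops included. An *$(i,k)$-cover* is a simple path in $V$ from $i$ to $k$, together with a cover disjoint from it. If $i=k$, the path is the single vertex $i$. The *value* of either object is the sum of $t-\kappa_e$ over its edges. Let $\Lambda$ and $\Lambda_{ik}$ be the respective maximal values. For large $n$,

$$\Lambda\ge0,\qquad\Lambda_{ik}\le Nt,\qquad\Lambda_{ik}\le\Lambda-t+Ns_i. \tag{7}$$

The last inequality follows from (4), by closing the path with the edge $(k,i)$.

Comparing determinants with optimal assignments is a familiar idea in perturbation theory (Akian et al., 2004). We need the following probabilistic version.

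**Lemma 5.** *For large $n$ there is $\rho_n\in[z_n,2z_n]$ such that (a) and (b) hold for $z=z_n$ and for $|z|=\rho_n$.*

*(a) For $i,k\in V$, $|R_{ik}(z)|\le\exp(\Lambda_{ik}-\Lambda+N^5)$.*

*(b) The operator $I+z\Pi_J$ is invertible, $\|R(z)\|\le e^{2Nt}$, and $\|(I+z\Pi_J)^{-1}-R(z)\|\le e^{-t^2}$.*

*(c) Moreover, if $J=J_a$, then for all $l\in V$,*
$$\Big|\sum_{k\in V}R_{lk}(z_n)\Big|\ge\exp\big(\max_k\Lambda_{lk}-\Lambda-N^5\big).$$

**Proof.** Let $\Delta(z)=\det(I+z\Pi_V)$, taken on $V$. Then $\Delta$ is the sum of $\pm\prod_ez\Pi_e$ over covers. By Cramer's rule, $\Delta R_{ik}$ is a similar sum over $(i,k)$-covers. There are at most $(N+1)^N$ terms, so for $|z|\le2z_n$,

$$|\Delta(z)|\le e^{\Lambda+O(N^2)},\qquad|\Delta(z)R_{ik}(z)|\le e^{\Lambda_{ik}+O(N^2)}. \tag{8}$$

For lower bounds we must control cancellations. Let $\Phi$ be a function of a $V\times V$ matrix that is affine in each row. Write $\Pi_{j\partial}=\sum_{k\notin V}\Pi_{jk}$. Then

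$$\Phi(\Pi_V)=\sum_{\varphi:V\to V\cup\{\partial\}}\Phi(A_\varphi)\prod_{j\in V}\Pi_{j\varphi(j)},\qquad (A_\varphi)_{jk}=1\{\varphi(j)=k\}. \tag{9}$$

After multiplication by $\prod_{j\in V}G_j$, this is a polynomial in at most $N(N+1)$ independent gamma variables, affine in each. Their logarithms have densities bounded by $C$. So, for such a variable $G$, any numbers $y,y'$ and $\varepsilon\le1/2$,
$$P\big(|y+y'G|<\varepsilon\max(|y|,|y'G|)\big)\le C\varepsilon.$$

Fix a monomial. For each variable in turn, keep the part of the polynomial that contains it or the part that does not, according to the monomial. Each step multiplies the modulus by at most $1/\varepsilon$, except with probability $C\varepsilon$. Take $\varepsilon=e^{-N^2}$ and a union bound over steps and monomials. Except with probability $CN^2(N+1)^Ne^{-N^2}$, the modulus of (9) is at least $e^{-2N^4}$ times that of each of its terms. By the Borel–Cantelli lemma, this holds for large $n$ for all the functions $\Phi$ used below, of which there are at most $N+1$.

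First take $\Phi=\Delta(z_n)$. Then $\Phi(A_\varphi)=\prod(1-(-z_n)^\ell)$, where $\ell$ runs over the cycle lengths of $\varphi$. Let $\varphi$ follow an optimal cover and send all other vertices to $j_0=\min J$. Since $\Pi_{jj_0}\ge e^{-O(N)}$, we get $|\Delta(z_n)|\ge e^{\Lambda-O(N^4)}$.

Choose $\rho_n\in[z_n,2z_n]$ at distance at least $z_n/(3N)$ from the moduli of the at most $N$ zeros $\zeta$ of $\Delta$. For $|z|=\rho_n$ we have $|z_n-\zeta|\le(1+9N)|z-\zeta|$. Hence $|\Delta(z)|\ge e^{\Lambda-O(N^4)}$ on this circle too. With (8), this proves (a).

The numbers $u_j\Pi_{jk}/u_k$ are bounded by $\|\Pi\|$. Cramer's rule therefore gives
$$\|R(z)\|\le1+N\cdot N!\,(1+2z_n\|\Pi\|)^Ne^{O(N^4)}\le e^{2Nt}.$$
Since $\|\Pi_J-\Pi_V\|\le e^{-t^3}$, a Neumann series gives the rest of (b).

For (c), take $\Phi=\Delta(z_n)\sum_kR_{lk}(z_n)$, which is the determinant with column $l$ replaced by ones. Let $\varphi$ follow an optimal $(l,k)$-cover, whose path has $m$ edges, and send $k$ and all uncovered vertices to $\partial$. Then
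$$\Phi(A_\varphi)=\prod(1-(-z_n)^\ell)\sum_{h=0}^m(-z_n)^h.$$
Since $V$ omits a fixed state, $\Pi_{j\partial}\ge e^{-O(N)}$. Thus $|\Phi(\Pi_V)|\ge e^{\Lambda_{lk}-O(N^4)}$, and (8) completes the proof. □

For a finite invertible matrix, the resolvent vanishes at infinity. Our matrix is compact, so it has no bounded inverse, but a weak form of this property survives. Call a sequence $(y_k)$ *rapid* if $|y_k|=O(\exp(-s_k/k^b))$ for some integer $b\ge1$. By Lemma 1, $\pi$ is rapid, and $(y_k/\pi_k)\in\mathcal B$ for every rapid $y$.

**Proposition 1.** *Take $J=\mathbb N$, and let $n\to\infty$ through the perfect squares.*

*(a) For every bounded $g$, $(I+z_n\Pi)^{-1}g\to0$ in $L^1(\pi)$.*

*(b) If $(\pi_kf_k)$ is rapid, each coordinate of $(I+z\Pi)^{-1}f$ tends to zero uniformly on $|z|=\rho_n$.*

**Proof.** Fix an integer $b\ge1$ and put $B=b+10$. Call a state $j$ *low* if $s_j<tn^{-B}$, *high* if $s_j>tn^B$, and *middle* otherwise. By (2), there are $O(\log n)$ middle states and at least $cn$ low states, all in $[N]$.

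For a middle state $l$, let $j(l)$ maximize $G_{jl}$ among the states $j$ that are not high. These maximizers are independent and uniform on that set. So they are distinct and low, except with probability $O((\log n)^2/n)$. This is summable along the squares, and we may assume that they are distinct and low.

From Section 3.1 and (7) we also have, for large $n$ and $k\le N$,

$$\begin{aligned}&j\text{ low:}&&d(j)\le Ntn^{-B},\quad\Lambda_{jk}\le\Lambda-t/2;\\ &j\text{ high:}&&d(j)\ge tn^{B-5},\quad\text{and }\kappa_{kj}\ge tn^{B-5}\text{ if }j\le N.\end{aligned} \tag{10}$$

(a) We claim that

$$\Lambda_{ik}-d(i)\le\Lambda-t/2\qquad(i,k\le N). \tag{11}$$

This follows from (7) and (10) if $i$ is low or $d(i)\ge2Nt$. Otherwise $i$ is middle, and a cheapest path to $i$ avoids high states, so $d(i)\ge\kappa_{j(i)i}$. It is therefore enough to show that, for fixed $k$,
$$U:=\max_{i\text{ middle}}\big(\Lambda_{ik}-\kappa_{j(i)i}\big)\le\Lambda-t/2.$$

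Take a maximizing $i$ and an optimal $(i,k)$-cover, and let $j=j(i)$. There are three cases.

- If $j$ is uncovered, add the edge $(j,i)$. This gives $U+t\le\Lambda_{jk}\le\Lambda$.
- If $j=k$, adding the same edge closes the path, and $U+t\le\Lambda$.
- Otherwise $j$ has an outgoing edge $(j,l)$, with $l\ne i$. Replacing it by $(j,i)$ produces an $(l,k)$-cover, so $U\le\Lambda_{lk}-\kappa_{jl}$.

In the last case $l$ cannot be middle. Indeed, we would have $j\ne j(l)$, hence $\kappa_{jl}>\kappa_{j(l)l}>0$, contradicting the maximality of $i$. If $l$ is low or high, (7) and (10) give the required bound. This proves (11).

By Lemmas 1 and 5(a), $\pi_i|R_{ik}(z_n)|\le\exp(-t/2+2N^5)$ for $i,k\le N$. Since $\sum_{i>N}\pi_i\to0$, Lemma 5(b) gives (a).

(b) Let $b$ be an exponent for the rapid sequence $(\pi_kf_k)$. Fix $i$, which is low for large $n$. Since $d(k)\le Ns_k$, Lemmas 1 and 5(a) give, for $k\le N$,
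$$|R_{ik}(z)f_k|\le\exp(E_k+2N^5),\qquad E_k:=\Lambda_{ik}-\Lambda+d(k)-d(k)/N^{b+1}.$$
By Lemma 5(b), it suffices to prove $E_k\le-t/N^{b+2}$.

If $d(k)\le t/4$, this follows from (10). Suppose that $d(k)>t/4$, so that $k$ is not low, and consider an optimal $(i,k)$-cover. If its path contains a high state, the path costs at least $\max(d(k),tn^{B-5})-d(i)$. Then
$$E_k\le Nt+d(i)-tn^{B-5}/N^{b+1}\le-t.$$

Otherwise $k$ is middle and its predecessor $j$ on the path is not high. Replacing $(j,k)$ by $(j,i)$ produces a cover, so $\Lambda_{ik}-\Lambda\le Ns_i-\kappa_{jk}$. Also
$$d(k)\le d(j(k))+\kappa_{j(k)k}\le Ntn^{-B}+\kappa_{jk}.$$
Hence $E_k\le Ns_i+Ntn^{-B}-t/(4N^{b+1})\le-t/N^{b+2}$. □

## 4. Recovering the hidden chain

Given $\theta$, let $(X_m,\ m\in\mathbb Z)$ be the stationary chain, and let $Z_m=F_{X_m}$ be its process of colors. We recover first the law of $(Z_m)$ from $Q_\theta$, and then $\Pi$ from that law. The recovery rules do not involve $(\alpha,p,q)$.

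### 4.1. Removing the noise

**Proposition 2.** *If $\theta$ and $\theta'$ satisfy the conclusions of Section 3 and $Q_\theta=Q_{\theta'}$, then their processes of colors have the same law.*

**Proof.** Let each of $w_0,\ldots,w_m$ be a nonempty finite product of functions $F\mapsto F(A)$, with $A\subset\mathbb Y$ Borel. Put $W_h=\operatorname{diag}(w_h(F_i))$. The law of $(Z_m)$ is determined by the moments

$$E_\theta\prod_{h=0}^mw_h(Z_h)=\pi W_0\Pi W_1\cdots\Pi W_m\mathbf 1. \tag{12}$$

We show that these agree for $\theta$ and $\theta'$, by induction on the total number of factors in excess of one per time. If each $w_h$ has a single factor, (12) is a probability under $Q_\theta$.

Otherwise, split one matrix as $W_h=W'W''$, and replace it in (12) by
$$W'\{I-(I+z\Pi)^{-1}\}W''.$$
This gives a meromorphic function of $z$. Up to sign, its Taylor coefficients at zero are obtained by putting $W'\Pi^rW''$, $r\ge1$, in place of $W_h$. They are moments of the form (12) with smaller excess, using the factor $F(\mathbb Y)=1$ at intermediate times. So the meromorphic functions for $\theta$ and $\theta'$ coincide.

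The row vector to the left of the resolvent is bounded entrywise by $\pi$, and the column vector to its right is bounded. By Proposition 1(a), the values at $z_n$ converge to (12) along the squares. □

If $q$ is diffuse, the colors label the states, and Proposition 2 already identifies $(\Pi,F)$.

### 4.2. Separating states of the same color

Let $\nu_i$ be the law of the past $(Z_0,Z_{-1},\ldots)$ given $X_0=i$. These laws will serve as observable names for the states.

**Lemma 6.** *If $y$ is rapid and $\sum_ky_k\nu_k=0$, then $y=0$. In particular, the $\nu_k$ are distinct.*

**Proof.** Choose a set $A$ of colors with $0<q(A)<1$. Put $w_j=1\{F_j\in A\}$, and define a continuous functional on $\mathcal B$ by $\psi(g)=\sum_j\pi_jw_jg_j$.

First, $\psi(g)\ne0$ for every eigenvector $g$ of $\Pi$ with nonzero eigenvalue. Indeed, given $\Pi$, Lemma 4 leaves countably many such $g$ up to scaling, each of infinite support. For one of them, choose a subsequence of nonzero coefficients $\pi_jg_j$ whose moduli decrease by a factor of at least three at each step. Given the other $w_j$, at most one binary pattern on this subsequence makes $\psi(g)$ vanish. That pattern has probability zero.

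Now let $f_k=y_k/\pi_k$. For every $m\ge0$,
$$\psi(\Pi^mf)=\sum_ky_k\,\nu_k(Z_{-m}\in A)=0.$$
So $\psi$ annihilates the meromorphic function $f(z)=(I+z\Pi)^{-1}f$. At a pole $z_0$, its leading Laurent coefficient would be an eigenvector with eigenvalue $-1/z_0$, annihilated by $\psi$. Hence $f(z)$ is entire. By Proposition 1(b) and the maximum principle, $f=f(0)=0$. □

For a law $\nu$ of the past, put $\delta(\nu)=1-\sup_a\nu(Z_{-1}=a)$. This is continuous in total variation. Fix two states $j_1,j_2$ of different colors. Then
$$\delta(\nu_k)\ge\min(\pi_{j_1}\Pi_{j_1k},\,\pi_{j_2}\Pi_{j_2k})>0.$$
With (4) and Lemma 2(b), this gives $\exp(-2ks_k)\le\delta(\nu_k)\le\exp(-s_k/k^6)$ for large $k$. Therefore

$$\log\log(1/\delta(\nu_k))=x_k+O(\log k). \tag{13}$$

For a color $a$ that occurs, let $J=\{j:F_j\ne a\}$, and consider the measure
$$M_a(z)=\sum_{i\notin J}\pi_i\,\big[z\Pi(I+z\Pi_J)^{-1}\mathbf 1_J\big]_i\;\nu_i.$$
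It is meromorphic in $z$, and for small $z$,

$$M_a(z)=-\sum_{m\ge1}(-z)^m\,P_\theta\big((Z_0,Z_{-1},\ldots)\in\cdot\,,\ Z_0=a,\ Z_1\ne a,\ldots,Z_m\ne a\big). \tag{14}$$

It is thus determined by the law of the colors. Call $n$ *active* if the total mass of $M_a(z_n)$ has modulus at least $\exp(t^{3/4})$. For active $n$, let $\bar M_n$ be $M_a(z_n)$ divided by its total mass. Here $n$ ranges over all large integers.

**Proposition 3.** *Let $a$ be an atom of $q$. The laws $\nu_i$ with $F_i=a$ are exactly those limit points $\nu$ of $(\bar M_n)$, in total variation along the active $n$, for which $\delta(\nu)>0$.*

**Proof.** We use the notation of Section 3.3 with $J=J_a$. For $l\in V$, put $r_l=z_n\sum_{k\in V}R_{lk}(z_n)$. These numbers depend only on the colors and on the rows indexed by $J$. By Lemma 5(b) and the choice of $K$,

$$M_a(z_n)=\sum_{i\in[N]\setminus J}\ \sum_{l\in V}\pi_i\Pi_{il}r_l\,\nu_i+o(1) \tag{15}$$

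in total variation. Moreover,

$$\min\big(t,\min_{j\in V}\kappa_{jl}\big)-N^5\le\log|r_l|\le\min\big(Ns_l,(N+1)t\big)+2N^5. \tag{16}$$

The upper bound follows from (7) and Lemma 5(a). For the lower bound, take an optimal cover. If it avoids $l$, then $\Lambda_{ll}\ge\Lambda$. If it contains an edge $(j,l)$, deleting that edge gives $\Lambda_{lj}\ge\Lambda-t+\kappa_{jl}$. Now apply Lemma 5(c).

Define the *score* of a term in (15) as
$$S_{il}=\log|r_l|-d(i)-\kappa_{il}.$$
The coefficient of that term has modulus $\exp(S_{il}+O(N^2))$.

*Step 1: at active $n$, one term dominates.* Consider the terms with $s_l>\sqrt t$. By Lemma 2(a), the probability that two of their scores are within $N^3$ is $O(N^7/\sqrt t)$. So for large $n$ these scores are more than $N^3$ apart. By (16), the terms with $s_l\le\sqrt t$ contribute at most $\exp(2N\sqrt t)$ in total.

Let $i_n$ be the row of the largest score. It follows that

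$$\|\bar M_n-\nu_{i_n}\|_{TV}\to0\quad\text{along the active } n. \tag{17}$$

It also follows that a large $n$ is active whenever some score exceeds $2t^{3/4}$.

By (17), a limit point either equals some $\nu_i$ with $F_i=a$, or is a limit of $\nu_{i_n}$ with $i_n\to\infty$. In the second case it has $\delta=0$, by (13). It remains to show that, for each $i\notin J$, we have $i_n=i$ for infinitely many active $n$.

*Step 2: choice of scales.* Define $l_{h+1}=l_h+\lceil C\log l_h\rceil$ and $n_h=\lceil x_{l_h}\rceil$, with $l_1$ and $C$ large. From now on, the quantities attached to $h$ are taken at $n=n_h$. In particular $t/e\le s_{l_h}\le t$.

By (2), $x_{l_{h+1}}\ge x_{l_h}+20\log x_{l_h}$. So the windows
$$\mathcal W_h=\{l:tn^{-8}\le s_l\le tn^8\}$$
are disjoint. On the other hand $n_h=O(h\log h)$, so $\sum_h1/n_h=\infty$.

A divergent series of bounded nonnegative terms remains a.s. divergent if its terms are retained independently, with probabilities bounded below. We use this twice. First retain the $h$ with $l_h\in J$. Then, given the colors, retain those for which $\kappa_{jl_h}\ge t/n$ for all $j\in V$. By (3), this has probability at least $(1-C/n)^{Kn}\ge c$, independently for different $h$.

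Call $h$ *good* if $l_h\in V$ and $\log|r_{l_h}|\ge5t/(6n)$. By (16), every large retained $h$ is good. Hence $\sum_{h\text{ good}}1/n_h=\infty$.

*Step 3: every state is selected.* Condition on the colors and on the gamma variables in the rows indexed by $J$. This fixes the good $h$ and all the $r_l$. For good $h$ and $j\in[N]\setminus J$, put
$$T_h(j)=\max_{l\in\mathcal W_h\cap V}\big(\log|r_l|-\kappa_{jl}\big).$$
These variables are i.i.d. in $j$. The families for different $h$ are independent, because the windows are disjoint. By (3),
$$P\big(T_h(j)\ge t/(3n)\big)\ge P\big(\kappa_{jl_h}\le t/(2n)\big)\ge c/n.$$

Fix $i\notin J$, take $h$ so large that $i\le N$, and let $m=|[N]\setminus J|\le Kn$. By symmetry, the event
$$T_h(i)=\max_jT_h(j)\ge t/(3n)$$
has probability at least $\{1-(1-c/n)^m\}/m\ge c'/n$, for a constant $c'>0$. By the second Borel–Cantelli lemma, it occurs for infinitely many good $h$.

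For such a large $h$, row $i$ has a score equal to $T_h(i)-d(i)\ge t/(4n)$, so $n_h$ is active. By (4) and (16), all scores outside the window are smaller than $t/(4n)$. Inside the window, no score exceeds $T_h(i)$. Since $d(i)<N^3$, the separation in Step 1 forces $i_{n_h}=i$. □

### 4.3. Identifiability and consistency

**Proof of Theorem 1.** Let $\mathcal R$ consist of the parameters with admissible $(\alpha,p,q)$ that satisfy the almost sure conclusions of Sections 3 and 4.2, together with the following almost sure properties.

- A color that is not an atom of $q$ belongs to at most one state.
- The empirical distribution of $F_1,\ldots,F_m$ converges weakly to $q$.
- For every $j$, the averages of $\Pi_{ij}$ and $\Pi_{ij}^2$ over $i\le m$ converge to $p_j$ and $p_j^2+p_j(1-p_j)/(\alpha+1)$, respectively.

Then (a) holds. Let $\theta,\theta'\in\mathcal R$ satisfy $Q_\theta=Q_{\theta'}$. By Proposition 2, their processes of colors have the same law. So the same colors occur, with the same functions $M_a$.

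If $a$ belongs to a single state $i$, all the measures $M_a(z)$ are proportional, and $\nu_i$ is the law of the past given $Z_0=a$. If $a$ is an atom of $q$, they are not all proportional, by Proposition 3 and Lemma 6. Thus the same alternative holds for $\theta$ and $\theta'$. In the second case Proposition 3 recovers the laws $\nu_i$ with $F_i=a$. In both cases,
$$\{\nu_i:F_i=a\}=\{\nu'_i:F'_i=a\}.$$
Since these laws are distinct, there is a bijection $\sigma$ with $\nu'_{\sigma(i)}=\nu_i$ and $F'_{\sigma(i)}=F_i$.

Apply (13) to both parameters. By (2), $\sigma(k)/k$ is bounded away from zero and infinity, and

$$x'_{\sigma(k)}=x_k+O(\log k). \tag{18}$$

Lemma 1 for $\theta'$ now shows that $(\pi'_{\sigma(k)})$ is rapid with respect to $p$.

Under $\nu_i$, the shifted past $(Z_{-1},Z_{-2},\ldots)$ has law $\sum_k\hat\Pi_{ik}\nu_k$. Consequently
$$\sum_k\big(\hat\Pi_{ik}-\hat\Pi'_{\sigma(i)\sigma(k)}\big)\nu_k=0.$$
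The coefficients are bounded in modulus by $\pi_k/\pi_i+\pi'_{\sigma(k)}/\pi'_{\sigma(i)}$, so they are rapid. By Lemma 6 they vanish. The reversed matrices therefore agree under $\sigma$. So do their stationary distributions, and hence so do $\Pi$ and $\Pi'$.

Finally, by (2) and (18), the sets $\{k:x_k\le x\}$ and $\{k:x'_{\sigma(k)}\le x\}$ have size of order $x$ and differ in $O(\log x)$ elements. Averages of a bounded sequence over these two sets have the same limits. The last two properties defining $\mathcal R$ then give $q=q'$, $p_j=p'_{\sigma(j)}$ and $\alpha=\alpha'$. □

**Proof of Corollary 1.** The conditions defining $\mathcal R$ are Borel, apart from universal quantifiers over scalars and sequences. So $\mathcal R$ is coanalytic, hence universally measurable. By Theorem 1(a) and Fubini's theorem, it contains a Borel set of prior probability one.

We may assume that the weights are strictly decreasing on this set, which forces $\sigma$ to be the identity. There the Borel map $\theta\mapsto Q_\theta$ is injective, so its inverse is Borel by the Lusin–Souslin theorem (Kechris, 1995, Section 15).

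By the ergodic theorem for positive recurrent chains, the empirical distributions of blocks of observations converge to the marginals of $Q_\theta$, whatever the initial law. Thus $\theta$, and with it $\gamma=\lim j/x_j$, is a.s. a measurable function of $(Y_n)$. The conclusion follows as in Doob (1949). By martingale convergence, the posterior probability of each set in a countable base converges a.s. to its indicator at $(\gamma,\theta)$. □

### 4.4. Related models

When colors repeat, Theorem 1 needs both the infinitely many states and the restriction of $\theta'$ to $\mathcal R$. We show this with similarity transformations of the kind used by Gilbert (1959).

**Proposition 4.** *(a) Let $p$ be positive on a finite state space, and fix colors with $F_1=F_2$. For any set $\mathcal S$ of transition matrices of probability one, almost every $\Pi$ gives the same stationary observation law as infinitely many members of $\mathcal S$.*

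*(b) Let $(\alpha,p,q)$ be admissible, with $q$ finitely supported. Almost surely there is a positive recurrent matrix $\Pi'$ with positive entries, not a relabeling of $\Pi$, such that $(\Pi',F)$ and $(\Pi,F)$ give the same stationary observation law.*

**Proof.** Suppose that $\Pi'S=S\Pi$, where $S$ is a stochastic matrix that only connects states of equal color. Then $\pi'S=\pi$, and $S$ commutes with every $W_h$ in (12). So the two observation laws agree.

(a) Let $S$ be the identity with its second row replaced by $(1-\eta)\delta_1+\eta\delta_2$. For rational $\eta<1$ close to one, $\Pi'=S\Pi S^{-1}$ is a positive stochastic matrix, and $\Pi'_{12}=\Pi_{12}/\eta$. Each of these countably many maps preserves Lebesgue null sets among matrices with unit row sums. The law of $\Pi$ has a positive density on the positive stochastic matrices, so a.s. all these $\Pi'$ lie in $\mathcal S$.

(b) Let $o(k)$ be the first state with the color of $k$, and take $M$ larger than all these states. Put $\eta_k=1$ for $k\le M$ and $\eta_k=\exp(-\sqrt{s_k})$ for $k>M$. Let $S$ have rows $\eta_k\delta_k+(1-\eta_k)\delta_{o(k)}$. Its inverse has the same form, with $1/\eta_k$ in place of $\eta_k$. By (5) and (6), for large $M$,
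$$\varepsilon_M:=\sup_j\ \eta_j\sum_{k>M}\Pi_{jk}/\eta_k\le\exp(-e^{cM}).$$
Hence $\Pi'=S\Pi S^{-1}$ is well defined, has unit row sums, and satisfies $\Pi'S=S\Pi$.

Its entries are positive, except possibly in the columns $o=o(k)$, where $\Pi'_{jo}\ge(S\Pi)_{jo}-2\varepsilon_M$. Here $(S\Pi)_{jo}\ge e^{-O(M)}$ for $j\le M$, and $(S\Pi)_{jo}\ge\Pi_{o(j)o}/2$ for $j>M$. So for large $M$ these columns are bounded away from zero, and $\Pi'$ is positive recurrent. It is not a relabeling of $\Pi$, since every column of $\Pi$ has infimum zero. □

In the sticky iHMM of Fox et al. (2011), row $i$ has law $DP(\alpha p+\varrho\delta_i)$, with $\varrho>0$. The argument of Section 4.1 extends to this model.

**Proposition 5.** *In the sticky model, let $p$ satisfy (2) and let $q$ be diffuse. On a set of parameters of probability one, the stationary observation law determines the transition matrix and the colors up to relabeling.*

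**Proof.** The transition matrix can be written as $\tilde\Pi=T+(I-T)\Pi$, where $T=\operatorname{diag}(\tau_i)$ and the $\tau_i$ are i.i.d. Beta$(\varrho,\alpha)$, independent of $\Pi$. Eventually both $\tau_i$ and $1-\tau_i$ exceed $e^{-i}$. So the invariant measure $(\pi_i/(1-\tau_i))$ is finite and defines a continuous functional on $\mathcal B_0$, where we now work. Write
$$I+z\tilde\Pi=(I+zT)(I+H_z\Pi),\qquad H_z=z(I+zT)^{-1}(I-T).$$
By the analytic Fredholm theorem, the inverse is meromorphic on $\mathbb C\setminus(-\infty,-1]$.

As $z\to+\infty$, $H_z$ increases entrywise to $H=T^{-1}(I-T)$. The proof of (6) in $\mathcal B_0$ tolerates a factor $e^j$ in row $j$. Hence $H\Pi$ is compact, and $H_z\Pi\to H\Pi$ in norm.

For large $M$, setting the first $M$ entries of $H$ to zero makes the norm of $H\Pi$ less than one. On this event, which does not involve $\tau_1,\ldots,\tau_M$, the operator $I+H\Pi$ is invertible unless an $M\times M$ determinant vanishes. That determinant is a polynomial in $H_{11},\ldots,H_{MM}$ equal to one at the origin, so it is a.s. nonzero.

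Since $(I+zT)^{-1}\to0$ strongly, it follows that $(I+z\tilde\Pi)^{-1}\to0$ strongly as $z\to+\infty$. The proof of Proposition 2 now applies, and the colors are a.s. distinct. □

## 5. Final remarks

For the ordinary Hoppe urn, painting the labels with two colors destroys everything except the limiting frequency of each color. For the hierarchical reinforced scheme, we have shown that with prior probability one it destroys no information about the transition matrix. The rare states are what separates frequent states of the same color, and Proposition 4(a) shows that a finite truncation of the prior loses this property.

The reconstruction uses analytic continuation to doubly exponential arguments, and we claim no rate of convergence. As with any result of Doob's type, Corollary 1 leaves an exceptional set of prior probability zero, and it says nothing about data generated by a fixed finite-state model. Two cases are not covered: the sticky model with repeated colors, and oracle weights with polynomial tails, such as Pitman–Yor weights, for which (2) fails.
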